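\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\FF}{\mathcal F}
\newcommand{\BB}{\mathcal B}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Hypothesis Testing in Feedforward Networks with an Unknown
Flipping Probability: How Much Must the Thresholds Vary?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider nodes that decide one after another between two hypotheses. Node
$k$ has a private signal, hears all earlier decisions through a binary
symmetric channel, and applies a likelihood ratio test with a deterministic
threshold $t_k$. If the flipping probability is known and the signals have
unbounded likelihood ratios, a constant threshold makes the error
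probability $\PP_e^k$ vanish. We study a fixed but unknown flipping
probability, with a positive Lipschitz prior density on an arbitrarily short
closed subinterval of $(0,1/2)$. We assume that the thresholds are bounded
away from $0$ and $\infty$, and that the log-likelihood ratio of a signal
has a continuous positive density satisfying a mild tail condition, as it
does for Gaussian shifts. Let $V_k$ be the total variation of
$\log t_1,\ldots,\log t_k$. We prove that $\PP_e^k\ge c\,e^{-V_k/2}$
whenever $V_k=O(k^\sigma)$ for some $\sigma<1$. We show that some strategy
with slowly diverging $V_k$ attains this bound up to a constant factor, so
the constant $1/2$ cannot be lowered. We also prove that every strategy with
$V_k\to\infty$ learns the truth. Under these assumptions, therefore, a
strategy learns if and only if its thresholds have infinite total variation.
No monotone sequence of thresholds learns, while some square-summable
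perturbations of the myopic threshold do.
\end{abstract}

\section{Introduction}
Nodes $a_1,a_2,\ldots$ choose in turn between hypotheses $H_0$ and $H_1$.
Node $a_k$ draws a private signal $X_k$, hears all earlier decisions, and
announces a decision $d_k\in\{0,1\}$. Each announcement is flipped with
probability $q$, and all later nodes hear the same, possibly flipped, bit.
Zhang, Chong, Pezeshki, and Moran~\cite{ZCPM} asked when a sequence of
likelihood ratio tests makes the error probability vanish in this model.
They showed that the constant threshold of the myopic (maximum a posteriori)
test suffices when the signals have unbounded likelihood ratios. Their nodes
know the flipping probability exactly. How far does their result extend when
$q$ must itself be learned from the broadcasts? Which threshold sequences
still learn, and how fast can the error probability fall?

The question arises in both standard applications of the model. In a sensor
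network, the bit error rate of a link is usually known only to lie in some
range. In social learning, a reader of product reviews does not know what
fraction of them misreport the opinion of the writer.

To see why this matters, suppose that nearly all nodes are announcing $0$.
An occasional received $1$ comes either from a strong contrary signal or
from a flip. Strong contrary signals are more frequent under $H_1$, but a
slightly smaller $q$ compensates for them exactly. As long as the nodes keep
applying the same test to their signals, the two hypotheses can produce the
same stream of bits. The tests must vary, and we determine by how much.

\subsection{Related Work}
Tests with varying thresholds go back to Cover's study of tandem
networks~\cite{Cover}. Myopic nodes with full memory and bounded signals can
herd on the wrong decision~\cite{Ban,BHW}, whereas unbounded signals lead to
learning~\cite{SS}. Peres \emph{et al.}~\cite{PRSS} show that, with binary
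signals and noiseless broadcasts, occasional nodes that reveal their signals
reduce the error probability to order $1/k$. For flipped broadcasts,
\cite{ZCPM} proves myopic learning and gives polynomial lower bounds on the
error probability. Zhao~\cite{Zhao} recently characterized learning for
general garblings that are drawn separately for each recipient. In all of
this work the channel is known.

A second line of research concerns beliefs at which observations stop being
informative. Such confounding points appear in pricing~\cite{McL,HKZ}, in
social learning with several preference types~\cite{SS}, and in learning
from outcomes~\cite{DW}. We take from~\cite{McL,SS,HKZ} the idea that a
belief martingale can be held back by a point that it cannot jump over. In
our model that point is not fixed, since it moves with the estimates of $q$.
In pricing, learning is restored by forcing prices to vary, and the
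information gained is measured by the sum of their \emph{squared}
deviations~\cite{KZ}.

Closest in its assumptions is the work of Jackson, Malladi, and
McAdams~\cite{JMM}, where slight uncertainty about mutation rates prevents
learning from long relay chains. Their relays have no signals of their own
and no thresholds to choose. Frick, Iijima, and Ishii~\cite{FII} obtain
failures of learning from slightly \emph{wrong} models, whereas our nodes
have a correct prior. We are not aware of an earlier criterion or
convergence rate for threshold strategies with an unknown channel.

One of our tools, Lemma~\ref{lem:amp}, is modeled on an inequality of
Lata{\l}a~\cite{Lat}. If $M_i$ are the partial products of i.i.d.\
nonnegative, nondegenerate variables with mean one, then
$\EE|\sum_i v_iM_i|\ge c\sum_i|v_i|$. We need an almost sure statement for
adapted multipliers, and prove it directly.

\subsection{Contributions}
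As in~\cite{ZCPM}, a decision strategy is a sequence of likelihood ratio
tests with deterministic thresholds $t_k$. We take the thresholds to be
bounded away from $0$ and $\infty$, and put
\[
V_k=\sum_{i=1}^{k-1}|\log t_{i+1}-\log t_i|.
\]
The error probability $\PP_e^k$ is averaged over the prior of $q$. That
prior has a positive Lipschitz density on an interval, and the
log-likelihood ratio of a signal has a continuous positive density. We prove
the following.
\begin{itemize}
\item[1)] If $V_k\to\infty$, then $\PP_e^k\to0$ (Theorem~\ref{thm:learn}).
\item[2)] Under a tail condition on the signals, if $V_k=O(k^\sigma)$ for
some $\sigma<1$, then $\PP_e^k\ge c\,e^{-V_k/2}$ (Theorem~\ref{thm:lower}).
\item[3)] Some strategy, whose thresholds converge to the myopic one and
whose $V_k$ diverges slowly, has $\PP_e^k\le Ce^{-V_k/2}$
(Theorem~\ref{thm:match}).
\end{itemize}
The first two results identify exactly which of these strategies learn. The
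last two give a sharp constant, $1/2$, which depends neither on the signals
nor on the prior.

One might expect a threshold change of size $h$ to yield information of
order $h^2$. The reason for the first power is that the distance from the
public belief to the confounding point evolves multiplicatively. A
displacement of size $h$ usually dies out, but with probability of order $h$
it grows until it is decisive.

\section{Preliminaries}
Hypothesis $H_j$ has prior probability $\pi_j>0$. We write $\PP_j$ and
$\EE_j$ for probability and expectation given $H_j$, \emph{averaged over the
flipping probability}. Given $H_j$, the signals $X_k$ are i.i.d., with
likelihood ratio $L_X$. We make the following assumptions.
\begin{enumerate}
\item[A1)] The flipping probability $q$ is drawn once, independently of the
hypothesis and the signals. Given $q$, the flips are i.i.d.\ and independent
of everything else. The parameter $\gamma=1-2q$ lies in
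$I=[\gamma_-,\gamma_+]$, where $0<\gamma_-<\gamma_+<1$. Its density $\rho$
is positive and Lipschitz on $I$.
\item[A2)] Under $H_j$, $\log L_X$ has a continuous positive density $f_j$
on $\mathbb R$. Thus $f_1(u)=e^uf_0(u)$.
\item[A3)] Put $\bar F(u)=\int_u^\infty f_1$. Then $f_1(u)\to0$ as
$u\to\infty$, and for some $\kappa\ge1$ we have
$f_1(u)\ge\bar F(u-1)^\kappa$ for all large $u$.
\end{enumerate}
Assumptions A1 and A2 hold throughout, and A3 is used only for the lower
bound. It is satisfied by Gaussian shifts, and by the constant and
polynomial tail densities of~\cite{ZCPM}, for which $f_1(u)$ is asymptotic
to a multiple of $e^{-(\beta+1)u}$. We use the following definitions.
\begin{enumerate}
\item Let $y_n\in\{-1,1\}$ be the received version of $2d_n-1$, and let
$\FF_n=\sigma(y_1,\ldots,y_n)$. The public likelihood ratio is
$L_n=\PP_1(y_1,\ldots,y_n)/\PP_0(y_1,\ldots,y_n)$, and $\ell_n=\log L_n$.
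Every finite word has positive probability under both hypotheses.
\item Node $a_{n+1}$ decides $1$ if and only if $L_X(X_{n+1})L_n>t_{n+1}$.
The myopic strategy has $t_k\equiv\pi_0/\pi_1$. Put
\[
\tau_n=\log t_{n+1},\qquad \delta_n=\tau_{n+1}-\tau_n,\qquad
x_n=\ell_n-\tau_n .
\]
We always assume that $\bar\tau=\sup_n|\tau_n|<\infty$.
\item The error probability is
$\PP_e^k=\pi_0\PP_0(d_k=1)+\pi_1\PP_1(d_k=0)$. A strategy \emph{learns} if
$\PP_e^k\to0$.
\item Let $m_j(x)=2\PP_j(\log L_X>-x)-1$ and $D=m_1-m_0$. Given $H_j$,
$\gamma$, and $\FF_n$, the mean of $y_{n+1}$ is $\gamma m_j(x_n)$.
\item Let $g_{j,n}$ and $v_{j,n}$ be the mean and variance of $\gamma$ given
$H_j$ and $\FF_n$. Put
\[
r_{j,n}=\EE_j[y_{n+1}|\FF_n]=g_{j,n}m_j(x_n),\qquad
\Delta_n=r_{1,n}-r_{0,n}.
\]
\end{enumerate}
The letters $c$ and $C$ denote positive constants that may change from line
to line.

Define the innovation
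\[
\xi_{j,n+1}=\frac{y_{n+1}}{1+r_{j,n}y_{n+1}}
=\frac{y_{n+1}-r_{j,n}}{1-r_{j,n}^2}.
\]
It has conditional mean zero under $\PP_j$, and
$1/2\le|\xi_{j,n+1}|\le1/(1-\gamma_+)$. Bayes' rule gives
\begin{align}
\iota_n:=\ell_{n+1}-\ell_n
&=\log\frac{1+r_{1,n}y_{n+1}}{1+r_{0,n}y_{n+1}}
=\Delta_n\xi_{0,n+1}+O(\Delta_n^2),\label{eq:ell}\\
g_{j,n+1}-g_{j,n}&=v_{j,n}\,m_j(x_n)\,\xi_{j,n+1}.\label{eq:g}
\end{align}
Moreover, $c|\Delta_n|\le|\iota_n|\le C|\Delta_n|$, and Pinsker's inequality
gives
\begin{equation}\label{eq:pinsker}
\EE_0[\iota_n|\FF_n]\le-\Delta_n^2/2,\qquad
\EE_1[\iota_n|\FF_n]\ge\Delta_n^2/2 .
\end{equation}

We use two standard facts~\cite[Ch.~12]{Wil}. First, a square-integrable
martingale converges almost surely where the sum of its conditional
variances is finite, and is of smaller order than that sum elsewhere.
Second, and as a consequence, a series of uniformly bounded, nonnegative,
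adapted terms diverges almost surely where the series of their conditional
means does.

Let $\BB$ be the event that $\ell_n$ has a finite limit.

\begin{lemma}\label{lem:mart}
Outside $\BB$, we have $\ell_n\to-\infty$ almost surely under $\PP_0$, and
$\ell_n\to\infty$ almost surely under $\PP_1$. On $\sigma(y_1,y_2,\ldots)$,
the two measures have the same null subsets of $\BB$. Up to null sets,
$\BB=\{\sum_n\Delta_n^2<\infty\}$.
\end{lemma}
\begin{IEEEproof}
The sequences $L_n$ under $\PP_0$ and $1/L_n$ under $\PP_1$ are nonnegative
martingales, and $d\PP_1=L_\infty\,d\PP_0$ on $\{L_\infty<\infty\}$. This
gives the first two claims. By \eqref{eq:ell} and \eqref{eq:pinsker}, under
$\PP_0$ the increment $\iota_n$ has conditional mean in
$[-C\Delta_n^2,-\Delta_n^2/2]$ and conditional variance at most
$C\Delta_n^2$. The last claim follows from the first standard fact. The
argument under $\PP_1$ is symmetric.
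\end{IEEEproof}

Next we locate the confounding point. Put
\[
\Psi_n(x)=g_{1,n}m_1(x)-g_{0,n}m_0(x),\qquad
R_n=1-\frac{g_{0,n}}{g_{1,n}},\qquad \phi=1-\frac{m_1}{m_0}.
\]
Then $\Delta_n=\Psi_n(x_n)$, and $\Psi_n=-g_{1,n}m_0\,(\phi-R_n)$ wherever
$m_0\ne0$.

\begin{lemma}\label{lem:geo}
The function $m_0$ has a single zero $x^\circ$. The function $\phi$ is
$C^1$ with $\phi'>0$ on $\mathbb R\setminus\{x^\circ\}$, and it maps
$(-\infty,x^\circ)$ onto $(0,\infty)$ and $(x^\circ,\infty)$ onto
$(-\infty,0)$. There is a constant $c_0>0$ such that
$m_j(x_n)^2+\Delta_n^2\ge c_0$ always.
\end{lemma}
\begin{IEEEproof}
Each $m_j$ increases from $-1$ to $1$, with $m_j'(x)=2f_j(-x)$. Hence $D$
vanishes at $\pm\infty$, increases for $x<0$, and decreases for $x>0$, so
$D>0$. Writing $m_j(x)=\EE_j\operatorname{sign}(L_X-e^{-x})$ shows that
$m_1(x)-e^{-x}m_0(x)=\EE_0|L_X-e^{-x}|>0$. Therefore
\begin{equation}\label{eq:phi}
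\phi'(x)=\frac{2f_0(-x)\,\bigl(m_1(x)-e^{-x}m_0(x)\bigr)}{m_0(x)^2}>0 .
\end{equation}
The ranges follow from $\phi=-D/m_0$. Finally,
$m_j(x)^2+(g_1m_1(x)-g_0m_0(x))^2$ is continuous on the compact set
$[-\infty,\infty]\times I^2$. It has no zero there, because $m_0$ and $m_1$
never vanish together.
\end{IEEEproof}

Thus $\Psi_n$ has no zero if $R_n=0$. Otherwise it has exactly one zero,
$\bar x_n=\phi^{-1}(R_n)$, and $\Psi_n'(\bar x_n)\neq0$. We call $\bar x_n$
the \emph{confounding point} and $G_n=x_n-\bar x_n$ the \emph{gap}. If
$R_n=0$, we set $\bar x_n=x_n$. By definition,
\begin{equation}\label{eq:gap}
G_{n+1}=G_n+\iota_n-\delta_n-(\bar x_{n+1}-\bar x_n).
\end{equation}

Each estimate $g_{j,n}$ moves by about $1/n$ per step, which is not
summable. Part (b) of the next lemma shows that these moves largely cancel
in $R_n$. Let $\hat\gamma_j$ maximize
$\Lambda_j(\gamma)=\sum_{i<n}\log(1+\gamma m_j(x_i)y_{i+1})$ over $I$.

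\begin{lemma}\label{lem:post}
Suppose that $\sum_{i<n}m_j(x_i)^2\ge c_1n$ for $j=0,1$, where $c_1>0$.
\begin{itemize}
\item[(a)] We have
\[
v_{j,n}\le\frac Cn,\qquad |g_{j,n}-\hat\gamma_j|\le\frac C{\sqrt n},\qquad
|g_{1,n}-g_{0,n}|\le\frac Cn\sum_{i<n}D(x_i).
\]
\item[(b)] If $g_{0,n}$ and $g_{1,n}$ lie in a compact subset $I'$ of the
interior of $I$, then
\[
|R_{n+1}-R_n|\le C\Bigl(\frac{|\Delta_n|}n+\frac1{n^{3/2}}
+\frac{Z_n}{n^2}\Bigr),\qquad
Z_n=\sum_{i<n}\Bigl(|\Delta_i|+\sum_{j=0,1}|g_{j,n}-g_{j,i}|\Bigr).
\]
\end{itemize}
The constants depend only on $c_1$, $\rho$, and, in (b), on $I'$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:post}.
\end{IEEEproof}

\section{Unbounded Variation}
We first describe the paths on which learning stops. We then show that such
paths can have positive probability only if the thresholds have finite
variation.

\begin{lemma}\label{lem:stuck}
The following hold almost surely on $\BB$.
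\begin{itemize}
\item[(a)] For large $n$, $\sum_{i<n}m_j(x_i)^2\ge c_0n/2$. Each $g_{j,n}$
converges to an interior point $g_{j,\infty}$ of $I$. The function
$\Psi_\infty=g_{1,\infty}m_1-g_{0,\infty}m_0$ has a unique zero
$\bar x_\infty$, and $x_n\to\bar x_\infty$.
\item[(b)] We have $\sum_n|\bar x_{n+1}-\bar x_n|<\infty$. For large $n$,
$\Delta_n=b_nG_n$, where $b_n$ converges to a nonzero limit.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
On $\BB$ we have $\sum_n\Delta_n^2<\infty$, so the first claim follows from
Lemma~\ref{lem:geo}. Under $\PP_j$, the martingale $g_{j,n}$ converges to
$\EE_j[\gamma\,|\,y_1,y_2,\ldots]$, which is almost surely interior to $I$.
By Lemma~\ref{lem:mart}, this holds on $\BB$ under either measure. The
sequence $x_n$ is bounded and $\Delta_n\to0$, so every limit point of $x_n$
is a zero of $\Psi_\infty$. Lemma~\ref{lem:geo} now gives (a), and also
$\lim R_n\ne0$ and $\bar x_n\to\bar x_\infty$.

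By \eqref{eq:g} and Lemma~\ref{lem:post}(a), the increments of $g_{j,n}$
are $O(1/n)$. Hence the $\PP_j$-martingale
$\sum_nn^{1/3}(g_{j,n+1}-g_{j,n})$ converges on $\BB$. Summation by parts
gives $g_{j,n}-g_{j,\infty}=O(n^{-1/3})$, and so $Z_n=O(n^{2/3})$. Also
$\sum_n|\Delta_n|/n<\infty$ by the Cauchy--Schwarz inequality.
Lemma~\ref{lem:post}(b) shows that $R_n$ has finite variation, and
therefore so does $\bar x_n=\phi^{-1}(R_n)$. The mean value theorem gives
$\Delta_n=b_nG_n$ with $b_n\to\Psi_\infty'(\bar x_\infty)\neq0$.
\end{IEEEproof}

The next lemma says that a multiplicative recursion cannot absorb a
deterministic input of infinite total size.

\begin{lemma}\label{lem:amp}
Let $G_n$ be adapted and square-integrable, and let $\delta_n$ be a bounded
deterministic sequence. Let $\eta_{n+1}$ be martingale differences with
$|\eta_{n+1}|\le b$ and $\PP(\eta_{n+1}\ge a\,|\,\FF_n)\ge a$, for constants
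$a,b>0$. Define $e_n$ by
\[
G_{n+1}=(1+\eta_{n+1})G_n-\delta_n+e_n .
\]
If $\sum_n(G_n^2+|e_n|)<\infty$ with positive probability, then
$\sum_n|\delta_n|<\infty$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:amp}.
\end{IEEEproof}

\begin{Theorem}\label{thm:learn}
Assume A1 and A2, and let $\log t_k$ be bounded. If $V_k\to\infty$, then
$\ell_n\to-\infty$ almost surely under $H_0$, $\ell_n\to\infty$ almost
surely under $H_1$, and $\PP_e^k\to0$.
\end{Theorem}
\begin{IEEEproof}
Suppose that $\PP_0(\BB)>0$. By Lemma~\ref{lem:stuck}, there is $M>1$ such
that, on a subset $\BB'$ of $\BB$ of positive probability,
$1/M<|\lim b_n|<M$. Put $\tilde b_n=\Delta_n/G_n$ if $G_n\ne0$ and this
ratio has modulus in $[1/M,M]$. Put $\tilde b_n=1$ otherwise.

Under $\PP_0$, the variables $\eta_{n+1}=\tilde b_n\xi_{0,n+1}$ are bounded
martingale differences. Each is at least $1/(2M)$ with conditional
probability at least $(1-\gamma_+)/2$. On $\BB'$ we have
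$\Delta_n=\tilde b_nG_n$ for large $n$, so $\sum_nG_n^2<\infty$. By
\eqref{eq:ell} and \eqref{eq:gap}, the remainder in Lemma~\ref{lem:amp} is
eventually
\[
e_n=O(\Delta_n^2)-(\bar x_{n+1}-\bar x_n),
\]
which is absolutely summable. Hence $\sum_n|\delta_n|<\infty$, a
contradiction.

So $\PP_0(\BB)=0$, and Lemma~\ref{lem:mart} gives the limits of $\ell_n$.
Since $\tau_n$ is bounded, $\PP_0(d_{n+1}=1)=\EE_0[1+m_0(x_n)]/2\to0$. In
the same way, $\PP_1(d_{n+1}=0)\to0$.
\end{IEEEproof}

\begin{rem}
If $q<1/2$ is known, then $\Delta_n=\gamma D(x_n)$ cannot tend to $0$ while
$x_n$ stays bounded. In that case every bounded sequence $\log t_k$ learns.
The restriction found in the next section is therefore caused entirely by
the uncertainty about $q$.
\end{rem}

\section{Convergence Rate}
\subsection{Lower Bound}
We will construct a law $\QQ$ on the broadcasts that keeps the public belief
near the confounding point and is close to both $\PP_0$ and $\PP_1$. It
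starts from a history at which the confounding point lies far out in the
tail, where the belief cannot jump over it.

As $x\to-\infty$, we have $\phi(x)\sim D(x)\sim2\bar F(-x)$, and
\eqref{eq:phi} gives $\phi'(x)\sim2f_1(-x)$. So A3 implies that, for small
$R>0$,
\begin{equation}\label{eq:tail}
0<(\phi^{-1})'(R)\le CR^{-\kappa},\qquad |\phi^{-1}(R)|\le CR^{-\kappa}.
\end{equation}

\begin{lemma}\label{lem:start}
Assume A3 and $\PP_0(\BB)=0$. There is an interior point $\gamma_*$ of $I$
and, for each $N$ in an unbounded set of integers, a word
$(y_1,\ldots,y_N)$, such that as $N\to\infty$ we have, for $j=0,1$,
\[
g_{j,N}\to\gamma_*,\qquad R_N\ge N^{-o(1)},\qquad |\ell_N|\le N^{o(1)},
\qquad \sum_{i<N}m_j(x_i)^2\ge N/2 .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:start}.
\end{IEEEproof}

\begin{Theorem}\label{thm:lower}
Assume A1--A3. Let $\log t_k$ be bounded, with $V_k=O(k^\sigma)$ for some
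$\sigma<1$. Then there is $c>0$, depending on the model and the strategy,
such that for all $k$
\[
\PP_e^k\ge c\,e^{-V_k/2}.
\]
\end{Theorem}
\begin{IEEEproof}
Let $O_n=\EE_0\min(1,L_n)$, which is the sum over words of length $n$ of the
smaller of their two probabilities. Any test based on $\FF_n$ and $X_{n+1}$
errs with probability at least
$\min(\pi_0,\pi_1)\,\EE_0[\min(1,L_X)]\,O_n$. So it suffices to prove that
$O_n\ge ce^{-V_{n+1}/2}$ for large $n$. If $\PP_0(\BB)>0$, then $O_n$ is
bounded away from $0$ and we are done. Assume from now on that
$\PP_0(\BB)=0$.

\emph{Step 1: The auxiliary law.}
We may take $\sigma>0$. Put $\nu=(1-\sigma)/4$. Take a word from
Lemma~\ref{lem:start} with $N$ large, and let $T$ be the first $n\ge N$ at
which
\[
\max_j|g_{j,n}-g_{j,N}|>N^{-\nu}\qquad\text{or}\qquad
\sum_{N\le i<n}\frac{|\Delta_i|}{i}>N^{-\nu}.
\]
Under $\QQ$, the first $N$ symbols form the chosen word. For $N\le n<T$, the
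conditional mean of $y_{n+1}$ is $r_{0,n}$ if $G_n>0$, and $r_{1,n}$ if
$G_n\le0$. From time $T$ on, it is $r_{0,n}$. In Steps 1 and 2, constants do
not depend on $N$.

Let $N\le n<T$. Since $|\Delta_i|\le2$, we have
$\sum_{N\le i<n}\Delta_i^2\le2nN^{-\nu}$. Lemma~\ref{lem:geo} then gives
$\sum_{i<n}m_j(x_i)^2\ge c_1n$ with a fixed $c_1>0$. Also $g_{j,n}$ is close
to $\gamma_*$, so both parts of Lemma~\ref{lem:post} apply. In particular,
$g_{j,n}$ and $R_n$ have increments $O(1/n)$. As $R_N\ge N^{-o(1)}$, both
$R_n$ and $R_{n+1}$ lie in $[R_N/2,2R_N]$. Since also $R_N\to0$,
\eqref{eq:tail} gives
\begin{equation}\label{eq:bar}
|G_N|\le N^{o(1)},\qquad
|\bar x_{n+1}-\bar x_n|\le N^{o(1)}|R_{n+1}-R_n|\le N^{o(1)}/n .
\end{equation}

We claim that the belief cannot jump over the confounding point:
\begin{equation}\label{eq:nocross}
|\iota_n|\le|G_n|\qquad(N\le n<T).
\end{equation}
Recall that $|\iota_n|\le C_0|\Delta_n|\le2C_0$ for a constant $C_0$. So we
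may assume that $|G_n|<2C_0$. For $x<0$ we have $|\Psi_n'(x)|\le2f_1(-x)$,
and $\bar x_n\to-\infty$ uniformly in $n$ as $N\to\infty$. By A3,
$|\Delta_n|=|\Psi_n(x_n)-\Psi_n(\bar x_n)|\le|G_n|/C_0$ for large $N$. This
proves \eqref{eq:nocross}.

\emph{Step 2: With high probability, $T=\infty$.}
By \eqref{eq:nocross}, \eqref{eq:pinsker}, and the definition of $\QQ$,
\[
\EE_\QQ\bigl[\,|G_n+\iota_n|\;\big|\;\FF_n\bigr]\le|G_n|-\Delta_n^2/2
\qquad(N\le n<T).
\]
Insert this in \eqref{eq:gap}, sum, and use \eqref{eq:bar}. For all
$n\ge N$, we obtain
\[
\EE_\QQ\sum_{N\le i<n\wedge T}\Delta_i^2
\le2\bigl(|G_N|+V_{n+1}+N^{o(1)}\log n\bigr)\le Cn^\sigma .
\]
The Cauchy--Schwarz inequality, followed by a sum over dyadic blocks, gives
\begin{equation}\label{eq:sums}
\EE_\QQ\sum_{N\le i<n\wedge T}|\Delta_i|\le Cn^{1-2\nu},\qquad
\EE_\QQ\sum_{n\le i<T}\frac{|\Delta_i|}{i}\le Cn^{-2\nu}.
\end{equation}
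By \eqref{eq:g}, for $N\le i<T$ the increment of $g_{j,i}$ is $O(1/i)$, and
its conditional mean under $\QQ$ is $O(|\Delta_i|/i)$. Doob's inequality and
\eqref{eq:sums} give, for $n\ge N$,
\begin{equation}\label{eq:gsup}
\EE_\QQ\sup_{i\ge n}|g_{j,i\wedge T}-g_{j,n\wedge T}|
\le C(n^{-2\nu}+n^{-1/2})\le Cn^{-2\nu}.
\end{equation}
Taking $n=N$ in \eqref{eq:sums} and \eqref{eq:gsup}, Markov's inequality
yields $\QQ(T<\infty)\le CN^{-\nu}$. We now fix $N$ so large that this is at
most $1/2$.

\emph{Step 3: The confounding point has finite variation.}
By \eqref{eq:sums} and \eqref{eq:gsup},
$\EE_\QQ[Z_n\one\{n<T\}]=O(n^{1-2\nu})$. Lemma~\ref{lem:post}(b),
\eqref{eq:bar}, and \eqref{eq:sums} then show that
$\sum_{N\le n<T}|\bar x_{n+1}-\bar x_n|$ has finite mean under $\QQ$. Hence
there is $C_1$ such that, for every $n\ge N$, the event
\[
\mathcal E_n=\Bigl\{T\ge n,\ \sum_{N\le i<n}|\bar x_{i+1}-\bar x_i|\le C_1
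\Bigr\}\in\FF_n
\]
has $\QQ(\mathcal E_n)\ge1/4$.

\emph{Step 4: Change of measure.}
Let $\PP_j'$ be $\PP_j$ conditioned on the initial word. For a continuation
of length $n$ in $\mathcal E_n$,
\[
\log\frac{\QQ}{\PP_0'}=\sum_{N\le i<n}\iota_i\one\{G_i\le0\},\qquad
\log\frac{\QQ}{\PP_1'}=-\sum_{N\le i<n}\iota_i\one\{G_i>0\}.
\]
We bound these sums by a discrete form of Tanaka's formula. Write $z^\pm$
for $\max(\pm z,0)$, and put $p_i=\delta_i+\bar x_{i+1}-\bar x_i$. By
\eqref{eq:nocross},
\[
(G_i+\iota_i)^-=G_i^--\iota_i\one\{G_i\le0\},\qquad
(G_i+\iota_i)^+=G_i^++\iota_i\one\{G_i>0\}.
\]
Since $G_{i+1}=G_i+\iota_i-p_i$, it follows that
\[
\iota_i\one\{G_i\le0\}\le G_i^--G_{i+1}^-+p_i^+,\qquad
-\iota_i\one\{G_i>0\}\le G_i^+-G_{i+1}^++p_i^- .
\]
The upward and downward movements of $\tau$ differ by at most $2\bar\tau$,
so $\sum_{N\le i<n}\delta_i^\pm\le V_{n+1}/2+\bar\tau$. Both log-ratios are
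therefore at most $|G_N|+C_1+\bar\tau+V_{n+1}/2$. The initial word has
positive probability under both hypotheses. So every continuation in
$\mathcal E_n$ satisfies $\min(\PP_0,\PP_1)\ge ce^{-V_{n+1}/2}\,\QQ$.
Summing over $\mathcal E_n$ completes the proof.
\end{IEEEproof}

Theorem~\ref{thm:lower} applies in particular when $V_k$ is bounded.
Together with Theorem~\ref{thm:learn}, it gives the following criterion.

\begin{Cor}
Assume A1--A3, and let $\log t_k$ be bounded. The strategy learns if and
only if
\[
\sum_{k=1}^\infty|\log t_{k+1}-\log t_k|=\infty .
\]
If the sum is finite, then $\inf_k\PP_e^k>0$.
\end{Cor}

\begin{rem}
The sum is finite for every bounded monotone sequence, including the myopic
one. Now let $\log t_k=\log(\pi_0/\pi_1)+(-1)^k\varepsilon_k$ with
$\varepsilon_k\downarrow0$. This strategy learns exactly when
$\sum_k\varepsilon_k=\infty$, even if $\sum_k\varepsilon_k^2<\infty$. For
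$\varepsilon_k=1/(k\log k)$, $k\ge2$, it learns, but
$\PP_e^k=\Omega(1/\log k)$.
\end{rem}

\subsection{A Matching Strategy}
The lower bound is attained by changing the threshold rarely, so that the
belief has time to settle before each change. We measure progress by the
affinity $A_n=\EE_0\sqrt{L_n}$. It is nonincreasing, and by uniform
integrability it converges to $A_\infty=\EE_0\sqrt{L_\infty}$.

\begin{lemma}\label{lem:jump}
Let $\tau_i$ be eventually constant, and let $h\in\mathbb R$. Let
$A_\infty^{(n)}$ be the limiting affinity when $h$ is added to $\tau_i$ for
all $i\ge n$. Then
$\limsup_{n\to\infty}A_\infty^{(n)}\le e^{-|h|/2}A_\infty$.
\end{lemma}
\begin{IEEEproof}
The change does not affect $L_n$ or $g_{j,n}$, and it replaces $x_n$ by
$x_n-h$. For fixed $K$, let $\alpha_{n,K}\le1$ be the conditional mean of
$\sqrt{L_{n+K}/L_n}$ given $\FF_n$, under $H_0$ in the modified system. Then
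$A_\infty^{(n)}\le\EE_0[\sqrt{L_n}\,\alpha_{n,K}]$.

Consider a path of the original system in $\BB$ to which
Lemma~\ref{lem:stuck}(a) applies. Along any $K$ further symbols, $g_{j,n}$
changes by $O(1/n)$. By continuity, $\alpha_{n,K}$ converges as
$n\to\infty$ to $\alpha_K=\EE\,e^{(z_K-z_0)/2}$, where $z_i$ is the
following Markov chain. It starts at $z_0=\bar x_\infty-h$. At $z$, it draws
$y\in\{-1,1\}$ with mean $g_{0,\infty}m_0(z)$ and moves by
\[
\log\frac{1+g_{1,\infty}m_1(z)y}{1+g_{0,\infty}m_0(z)y}.
\]
The sequence $e^{z_i-z_0}$ is a nonnegative martingale. Its limit can be
positive only if $\Psi_\infty(z_i)\to0$, and then $z_i\to\bar x_\infty$. So
the limit is either $0$ or $e^h$. By Fatou's lemma, the latter has
probability at most $\min(1,e^{-h})$. Hence
\[
\lim_{K\to\infty}\alpha_K\le e^{h/2}\min(1,e^{-h})=e^{-|h|/2}.
\]
Outside $\BB$ we have $L_n\to0$. Uniform integrability of $\sqrt{L_n}$ gives
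$\limsup_nA_\infty^{(n)}\le\EE_0[\sqrt{L_\infty}\,\alpha_K\one_\BB]$. Now
let $K\to\infty$.
\end{IEEEproof}

\begin{Theorem}\label{thm:match}
Assume A1 and A2. There is a strategy with $t_k\to\pi_0/\pi_1$,
$V_k\to\infty$, and $V_k=O(\log k)$, such that $\PP_e^k\le Ce^{-V_k/2}$ for
all $k$. If A3 also holds, then this strategy has
$\PP_e^k=\Theta(e^{-V_k/2})$.
\end{Theorem}
\begin{IEEEproof}
Start from $\tau_0=\log(\pi_0/\pi_1)+\log2$. We will add $(-1)^i/i$ to the
log-threshold from time $n_i$ on, where $n_1<n_2<\cdots$. Then
$\tau_n\to\log(\pi_0/\pi_1)$. Put $W_i=\sum_{l\le i}1/l$, and let $B_i$ be
the limiting affinity when only the first $i$ changes are made.

Given $n_1,\ldots,n_{i-1}$, Lemma~\ref{lem:jump} lets us choose $n_i$ so
large that
\[
A_{n_i}\le B_{i-1}+e^{-W_i/2},\qquad
B_i\le e^{-1/(2i)}B_{i-1}+2^{-i}e^{-W_i/2}.
\]
Since $B_0\le1$, induction gives $B_i\le2e^{-W_i/2}$. For
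$n_i\le n<n_{i+1}$ we have $V_{n+1}=W_i=O(\log n)$, and
$A_n\le A_{n_i}\le5e^{-W_i/2}$. Markov's inequality, applied to
$(L_XL_n)^{\pm1/2}$, gives $\PP_e^{n+1}\le e^{\bar\tau/2}A_n$. This proves
the upper bound. The last claim follows from Theorem~\ref{thm:lower}.
\end{IEEEproof}

\section{Concluding Remarks}
With a known flipping probability, bounded thresholds learn whether or not
they vary. Under A1--A3, an arbitrarily small uncertainty about that
probability makes their total variation decisive. Learning occurs exactly
when $V_k$ diverges. When $V_k=O(k^\sigma)$ with $\sigma<1$, the error
probability is at least of order $e^{-V_k/2}$, and some strategies attain
that order.

Several questions remain. Theorem~\ref{thm:learn} gives no rate, and the
times $n_i$ in Theorem~\ref{thm:match} are not explicit and may be very
sparse. We do not know the fastest growth of $V_k$ for which $e^{-V_k/2}$
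can be attained. We have not determined how the constant $c$ in
Theorem~\ref{thm:lower} depends on the width of the prior. Our proofs also
use full memory and deterministic thresholds with $\log t_k$ bounded, and
the criterion may change without these assumptions.

\appendices

\section{Proof of Lemma~\ref{lem:post}}\label{app:post}
(a) On $I$, each factor $1+\gamma m_j(x_i)y_{i+1}$ lies in
$[1-\gamma_+,2]$. Hence
\[
c_1n/4\le-\Lambda_j''\le Cn,\qquad|\Lambda_j'''|\le Cn .
\]
Let $\Lambda=(1-t)\Lambda_0+t\Lambda_1$ with $t\in[0,1]$, and let
$\hat\gamma$ maximize it on $I$. Then
$-(\gamma-\hat\gamma)\Lambda'(\gamma)\ge(c_1n/4)(\gamma-\hat\gamma)^2$ on
$I$, even if $\hat\gamma$ is an endpoint. Integration by parts gives
\[
\frac{c_1n}4\int_I(\gamma-\hat\gamma)^2e^{\Lambda}\,d\gamma
\le\int_Ie^{\Lambda}\,d\gamma .
\]
The density $\rho$ lies between two positive constants. So the law with
density proportional to $\rho e^\Lambda$ has second moment at most $C/n$
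about $\hat\gamma$. For $t=j$ this law is the posterior under $H_j$, which
proves the first two bounds.

The derivative in $t$ of the mean of this law is the covariance of $\gamma$
and $\Lambda_1-\Lambda_0$. Moreover,
\begin{equation}\label{eq:score}
\Lambda_1'(\gamma)-\Lambda_0'(\gamma)
=\sum_{i<n}\frac{D(x_i)\,y_{i+1}}
{(1+\gamma m_0(x_i)y_{i+1})(1+\gamma m_1(x_i)y_{i+1})}.
\end{equation}
Thus $\Lambda_1-\Lambda_0$ is Lipschitz with constant $C\sum_{i<n}D(x_i)$.
The covariance is at most this constant times the variance of $\gamma$,
which proves the third bound.

(b) We may assume that $n$ is large. By (a), $\hat\gamma_j$ then stays at a
fixed distance from the endpoints of $I$. Put
$J_j=-\Lambda_j''(\hat\gamma_j)$ and $s=\sqrt{J_j}(\gamma-\hat\gamma_j)$.
The derivative bounds above and the Lipschitz property of $\rho$ give, on
$I$,
\[
\Bigl|\frac{\rho(\gamma)}{\rho(\hat\gamma_j)}
e^{\Lambda_j(\gamma)-\Lambda_j(\hat\gamma_j)}-e^{-s^2/2}\Bigr|
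\le\frac{C(|s|+|s|^3)}{\sqrt n}\,e^{-cs^2}.
\]
The range of $s$ contains $[-c\sqrt n,c\sqrt n]$. Integrating against $1$,
$s$, and $s^2$ yields $v_{j,n}=(1+O(n^{-1/2}))/J_j$. Therefore
\[
u_j:=\frac{v_{j,n}}{g_{j,n}^2}=\frac{1+O(n^{-1/2})}{\hat\gamma_j^2J_j},
\qquad
\hat\gamma_j^2J_j=\sum_{i<n}\psi\bigl(\hat\gamma_jm_j(x_i)y_{i+1}\bigr),
\]
where $\psi(z)=z^2/(1+z)^2$ is Lipschitz on $[-\gamma_+,\gamma_+]$. We have
\[
|\hat\gamma_1m_1(x_i)-\hat\gamma_0m_0(x_i)|
\le|\Delta_i|+\sum_{j=0,1}|g_{j,n}-g_{j,i}|+Cn^{-1/2}.
\]
Both sums $\hat\gamma_j^2J_j$ are of order $n$, so
$|u_1-u_0|\le C(n^{-3/2}+Z_n/n^2)$.

Finally, put $\omega_j=r_{j,n}\xi_{j,n+1}$. These variables are bounded, and
$|\omega_1-\omega_0|\le C|\Delta_n|$. Equation \eqref{eq:g} reads
$g_{j,n+1}=g_{j,n}(1+u_j\omega_j)$, whence
\[
R_{n+1}-R_n=\frac{g_{0,n}}{g_{1,n+1}}
\bigl(u_1(\omega_1-\omega_0)+(u_1-u_0)\omega_0\bigr).
\]
Since $u_1\le C/n$, this proves (b).

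\section{Proof of Lemma~\ref{lem:amp}}\label{app:amp}
Suppose that $\sum_n|\delta_n|=\infty$, and let $\mathcal A$ be the event
that $\sum_n(G_n^2+|e_n|)<\infty$. We show that $\mathcal A$ is null. Put
$\beta=a(\sqrt{1+a}-1)^2$ and $K=4/\beta$. Choose $w<1$ so close to $1$ that
\[
2\sqrt{1+b}\,(w^{-1/2}-1)\le\beta/2,\qquad w^2(1+a^3)>1 .
\]
Define $s_n=\sup_iw^{|i-n|}|\delta_i|$. Then $s_n$ is positive and bounded,
$s_n\ge|\delta_n|$, and $w\le s_{n+1}/s_n\le1/w$.

\emph{Step 1: On $\mathcal A$, the ratio $|G_n|/s_n$ is rarely large.}
Let
\[
F(x,s)=\bigl((\sqrt{|x|}-\sqrt{Ks})^+\bigr)^2 .
\]
As a function of $x$, this is convex, $C^1$, and $1$-Lipschitz, with
$0\le F\le|x|$. We claim that for every $x$,
\begin{equation}\label{eq:sub}
\EE\bigl[F\bigl((1+\eta_{n+1})x-\delta_n,\,s_{n+1}\bigr)\,\big|\,\FF_n\bigr]
-F(x,s_n)\ge s_n\one\{|x|>Ks_n\}.
\end{equation}
This is trivial if $|x|\le Ks_n$, so let $|x|>Ks_n$. The remainder
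\[
F((1+\eta)x,s_n)-F(x,s_n)-\eta x\,\partial_xF(x,s_n)
\]
is always nonnegative. For $\eta\ge0$ it equals
$\sqrt{Ks_n|x|}\,(\sqrt{1+\eta}-1)^2$. So multiplying $x$ by $1+\eta_{n+1}$
raises the conditional mean of $F$ by at least $\beta\sqrt{Ks_n|x|}$.
Replacing $s_n$ by $s_{n+1}$ then lowers $F$ by at most
\[
2\sqrt{(1+b)|x|}\,\sqrt{Ks_n}\,(w^{-1/2}-1)\le(\beta/2)\sqrt{Ks_n|x|}.
\]
Subtracting $\delta_n$ lowers it by at most $s_n$. The net gain is at least
$(\beta K/2-1)s_n=s_n$, which proves \eqref{eq:sub}.

It follows that
\[
F(G_{n+1},s_{n+1})-F(G_n,s_n)\ge s_n\one\{|G_n|>Ks_n\}+\zeta_{n+1}-|e_n|,
\]
where $\zeta_{n+1}$ is a martingale difference with
$|\zeta_{n+1}|\le2b|G_n|$. On $\mathcal A$, the series $\sum_n\zeta_n$
converges almost surely and $F(G_n,s_n)\to0$. Hence
\begin{equation}\label{eq:rare}
\sum_ns_n\one\{|G_n|>Ks_n\}<\infty\qquad\text{almost surely on }\mathcal A .
\end{equation}

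\emph{Step 2: The input makes the ratio large often.}
Call $n$ a \emph{peak} if $s_n=|\delta_n|$. The supremum defining any $s_n$
is attained, and a maximizing index is a peak. Therefore
\[
\sum_ns_n\le\frac2{1-w}\sum_{n\text{ peak}}s_n,
\]
and the sum over peaks diverges.

For a peak $n$, define $\tilde G_n=G_n$ and
$\tilde G_{i+1}=(1+\eta_{i+1})\tilde G_i-\delta_i$ for $i\ge n$. Let $\mu_i$
and $U_i$ be the mean and variance of $\tilde G_i$ given $\FF_n$. Since
$\EE[\eta_{i+1}^2|\FF_i]\ge a^3$, we have
\[
U_{i+1}\ge U_i+a^3(U_i+\mu_i^2).
\]
Also $|\mu_{n+1}-\mu_n|=s_n$, so one of $\mu_n^2$ and $\mu_{n+1}^2$ is at
least $s_n^2/4$. Hence $U_{n+p}\ge(1+a^3)^{p-2}a^3s_n^2/4$ for $p\ge2$. By
the choice of $w$, we can fix $p$, independent of $n$, such that
$U_{n+p}\ge(3Kw^{-p}s_n)^2$.

If $|G_n|\le Ks_n$, then $|\tilde G_{n+p}|\le Cs_n$. In that case the
variance bound forces $|\tilde G_{n+p}|\ge2Kw^{-p}s_n$ with conditional
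probability at least a constant $c>0$. So the event
\[
\mathcal A_n=\{|G_n|>Ks_n\}\cup\{|\tilde G_{n+p}|\ge2Kw^{-p}s_n\}
\in\FF_{n+p}
\]
satisfies $\PP(\mathcal A_n|\FF_n)\ge c$. The peaks in some residue class
modulo $p$ have $\sum s_n=\infty$. Applying the second standard fact along
this class gives
\begin{equation}\label{eq:often}
\sum_{n\text{ peak}}s_n\one_{\mathcal A_n}=\infty\qquad\text{almost surely}.
\end{equation}

On $\mathcal A_n$, at least one of the following holds:
\[
|G_n|>Ks_n,\qquad |G_{n+p}|>Ks_{n+p},\qquad
|G_{n+p}-\tilde G_{n+p}|\ge Kw^{-p}s_n .
\]
By \eqref{eq:rare} and $s_n\le w^{-p}s_{n+p}$, the first two cases make a
finite contribution to \eqref{eq:often} on $\mathcal A$. So does the third,
because $|G_{n+p}-\tilde G_{n+p}|\le(1+b)^p\sum_{n\le i<n+p}|e_i|$. Hence
$\PP(\mathcal A)=0$.

\section{Proof of Lemma~\ref{lem:start}}\label{app:start}
We follow a typical path into the tail, and then hold the belief still until
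the estimates of $\gamma$ under the two hypotheses have separated.

\emph{Step 1: Entering the tail.}
Since $\PP_0(\BB)=0$, we can fix a path on which $\ell_n\to-\infty$,
$\sum_n\Delta_n^2=\infty$, and $g_{0,n}$ converges to an interior point
$\gamma_*$ of $I$. On this path $m_j(x_n)\to-1$. Lemma~\ref{lem:post}(a)
gives, for large $n$,
\begin{equation}\label{eq:delta}
|\Delta_n|\le D(x_n)+|g_{1,n}-g_{0,n}|\le D(x_n)+\frac Cn\sum_{i<n}D(x_i).
\end{equation}
If $n^{2/3}D(x_n)$ were bounded, then $\sum_n\Delta_n^2$ would be finite. So
this sequence is unbounded. At the arbitrarily large times $k$ at which it
sets a record above $1$, we have
\[
D(x_k)\ge k^{-2/3},\qquad\sum_{i<k}D(x_i)\le5kD(x_k).
\]
All asymptotic notation below refers to $k\to\infty$ through these times.

Put $M=1+2\bar\tau$ and $\varepsilon=D(x_k+M)$, so that $\varepsilon\to0$.
Integrating A3 over $[u,u+1/2]$ gives $\bar F(u)\ge\bar F(u-1/2)^\kappa/2$
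for large $u$. Recall that $D$ increases on $(-\infty,0)$ and that
$D(x)\sim2\bar F(-x)$. Iterating the last inequality, we find a constant
$\kappa'$ such that
\[
\varepsilon^{\kappa'}\le D(x)\le\varepsilon\qquad(|x-x_k|\le M).
\]
Let $N=\lceil\exp(\varepsilon^{-1/8})\rceil$. Then
$\varepsilon^{\kappa'}=N^{-o(1)}$ and
$k\le\varepsilon^{-3\kappa'/2}=N^{o(1)}$.

\emph{Step 2: Holding the belief.}
Keep the first $k$ symbols and continue at random, as follows. Let $T$ be
the first $n\ge k$ with $|\ell_n-\ell_k|>1$. Put $\chi_n=1$ if
$\ell_n\ge\ell_k$, and $\chi_n=-1$ otherwise. For $k\le n<T$, give $y_{n+1}$
the conditional mean
\[
\mu_n=r_{0,n}-\varepsilon^{-1/2}\chi_n\Delta_n ,
\]
and afterwards let $\mu_n=r_{0,n}$.

For $k\le n<T$ we have $|x_n-x_k|\le M$. Hence $m_j(x_n)=-1+o(1)$,
$\sum_{i<n}m_j(x_i)^2\ge n/2$, and $\sum_{i<n}D(x_i)\le5n\varepsilon$. As in
\eqref{eq:delta}, $|g_{1,n}-g_{0,n}|$ and $|\Delta_n|$ are $O(\varepsilon)$.
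In particular $|\mu_n|<1$, so the construction is valid.

By \eqref{eq:ell}, the conditional mean of $\chi_n\iota_n$ is at most
$-(\varepsilon^{-1/2}-C)\Delta_n^2$. Put $\lambda=\varepsilon^{-1/4}$, so
that $\lambda|\iota_n|=o(1)$. For large $k$,
\[
\EE[e^{\lambda\chi_n\iota_n}|\FF_n]
\le1-\lambda(\varepsilon^{-1/2}-C)\Delta_n^2+C\lambda^2\Delta_n^2\le1 .
\]
Also
\[
e^{\lambda|\ell_{n+1}-\ell_k|}
\le e^{\lambda|\ell_n-\ell_k|}\,e^{\lambda\chi_n\iota_n}+2,
\]
where the last term covers a step that crosses $\ell_k$. Therefore
$\PP(T\le N)\le(1+2N)e^{-\lambda}\to0$.

By \eqref{eq:g}, before time $T$ the increment of $g_{0,n}$ is $O(1/n)$ and
has conditional mean $O(\varepsilon^{1/2}/n)$. Up to time $N$, these means
add up to $O(\varepsilon^{1/2}\log N)=o(1)$. The martingale part has
variance $O(1/k)$, so Doob's inequality bounds its maximum by $k^{-1/3}$
with probability tending to $1$. By Chebyshev's inequality, the bound
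\begin{equation}\label{eq:cheb}
\Bigl|\sum_{k\le i<N}D(x_i)(y_{i+1}-\mu_i)\Bigr|\le N^{2/3}
\end{equation}
also holds with probability tending to $1$.

We can therefore choose a word of length $N$ for which $T>N$,
\eqref{eq:cheb} holds, and $g_{j,n}=\gamma_*+o(1)$ uniformly for
$k\le n\le N$. Along this word, $\mu_n=-\gamma_*+o(1)$ in the same range.
The increments of $\ell_n$ are bounded, so $|\ell_N|\le Ck+1\le N^{o(1)}$.
It remains to bound $R_N$ from below.

\emph{Step 3: Separation of the estimates.}
At time $N$, Lemma~\ref{lem:post}(a) gives $\hat\gamma_0=\gamma_*+o(1)$. So
$\hat\gamma_0$ is interior and $\Lambda_0'(\hat\gamma_0)=0$. Evaluate
\eqref{eq:score} at $\hat\gamma_0$. For $i\ge k$, the $i$th term is
$D(x_i)\bigl(\vartheta(y_{i+1})+o(1)\bigr)$, where $\vartheta$ is the affine
function with
\[
\vartheta(1)=(1-\gamma_*)^{-2},\qquad\vartheta(-1)=-(1+\gamma_*)^{-2}.
\]
Note that $\vartheta(-\gamma_*)=\gamma_*/(1-\gamma_*^2)>0$. By
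\eqref{eq:cheb},
\[
\Lambda_1'(\hat\gamma_0)\ge c\sum_{k\le i<N}D(x_i)-O(k+N^{2/3})
\ge N^{1-o(1)} .
\]
Since $\Lambda_1$ is concave with $|\Lambda_1''|\le CN$, and $\hat\gamma_0$
stays away from the endpoints of $I$, we obtain
$\hat\gamma_1-\hat\gamma_0\ge N^{-o(1)}$. Finally,
$g_{j,N}=\hat\gamma_j+O(N^{-1/2})$, so $R_N\ge N^{-o(1)}$.

\end{document}
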